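# A converse to bounded-time verification of timed hyperproperties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deka, Zhang, Chadha and Viswanathan decide branching hyperproperties of timed automata up to a time horizon by a translation into the monadic logic MSO(<,+1). We determine for which other models such a theorem can hold. A system may be any set of finite, piecewise constant executions over finitely many values. No machine model, continuity or measurability is assumed. We require the class of systems to be closed under a test harness, which makes all steps visible, delays the start arbitrarily, and offers an unconstrained Boolean signal as an alternative behaviour. For every such class, three statements are equivalent: bounded-time verification is decidable for HCMTL\*; it is decidable for the linear fragment HyperMITL; the systems translate effectively into MSO(<,+1) up to each horizon, after a rational change of time unit. Without a horizon, even HyperLTL is decidable for a harnessed system only if the system is definable from the order of time alone. The undecidability results use quantifier alternation. They rest on a dichotomy for arbitrary shift-invariant timed languages.

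## I. Introduction

Whether a program leaks a secret through its running time cannot be read off one execution. It is a *hyperproperty* [10], a property of the set of all executions. The logics HyperLTL and HyperCTL\* [9] express such properties by quantifying over executions, and their metric extensions add real time constraints.

For timed automata [1] in dense time, Ho, Zhou and Jones [14] showed that verification of the linear logic HyperMITL is undecidable, but becomes decidable under a time horizon. Deka, Zhang, Chadha and Viswanathan [11] extended the positive result to the branching logic HCMTL\*. They translate the automaton and the formula into MSO(<,+1), which is decidable over bounded intervals [17].

Many mechanisms that create or close timing channels lie outside timed automata. Preemptive schedulers need stopwatches, back-off schemes multiply delays, and mixes count messages. One would like to know which of them can be added. There is some reason for hope, since a horizon makes reachability decidable for a large class of hybrid automata that includes stopwatch automata [7]. These models have no translation into MSO(<,+1), but a different decision procedure might conceivably handle them.

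**Our contributions.** We show that the translation is necessary as well as sufficient. A system, for us, is an arbitrary set of finite executions over finitely many values. Our one assumption on a class of systems is closure under the harness of Section II. The usual automaton models satisfy it.

**Bounded-time verification.** For a closed class, bounded-time verification of HCMTL\*, or of HyperMITL, is decidable exactly when the systems can be effectively described in MSO(<,+1) after rational rescaling (Theorem 2). The obstruction is visible in a single system. If it has no such description up to some horizon, then HyperMITL verification of its harness is undecidable at one fixed horizon (Theorem 3). For HyperLTL, which has no timing constants, the corresponding statement holds with a real time unit. Thus decidability alone forces difference constraints, a common time unit on each horizon, and regularity.

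**General verification.** Without a horizon, HyperLTL verification of a harnessed system is decidable exactly when the system is definable in MSO(<) (Theorem 3).

We give two applications. The only guards that can be added to timed automata without losing bounded-time decidability of HCMTL\* are, on bounded sets, finite unions of rational zones (Corollary 14). And a single timer with arbitrarily small hidden drift makes a branching logic undecidable over bounded time, while HyperMITL stays decidable (Theorem 15).

All our undecidability results use quantifier alternation. They make no claim about reachability or alternation-free formulas.

**Organization.** Section II defines systems, the logic and the harness. Section III gives examples. Section IV states and proves the main theorems, and Section V gives the applications. Section VI discusses earlier work, and Section VII concludes.

## II. The logic HCMTL\*

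### A. Systems

Let $V$ be a finite set of *values*. An *execution* over $V$ is a map $\rho:J\to V$, where $J$ is a nonempty interval $[0,T]$ or $[0,T)$ with $T<\infty$, such that each $\rho^{-1}(v)$ is a finite union of intervals. Singletons count as intervals. The execution is *bounded by* $N$ if $J\subseteq[0,N)$. A *system* is any set of executions over $V$.

A timed automaton in the interval-based semantics of [11] is a system. Its value at time $t$ records the current state, the last edge taken, and the parity of the number of edges taken. The same applies to any model in which the edges taken and their times determine the configuration.

### B. Syntax and semantics

Each value serves as a proposition. Other labellings are expressed by disjunctions. Formulas are given by
$$\varphi::=v_\pi\mid\neg v_\pi\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid F_I\varphi\mid G_I\varphi\mid\varphi\,U_I\,\varphi\mid\exists\pi\,\varphi\mid\forall\pi\,\varphi,$$
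where $I$ has rational or infinite endpoints. We omit $I=(0,\infty)$. Temporal operators occur only inside a quantifier.

The semantics is that of [11].

- At time $t$, the atom $v_\pi$ holds if $\pi$ is defined at $t$ with value $v$. The atom $\neg v_\pi$ holds if $\pi$ is defined at $t$ with another value.
- $F_I$ and $G_I$ quantify over the times $t'>t$ with $t'-t\in I$. The formula $\varphi\,U_I\,\psi$ requires $\psi$ at some such $t'$ and $\varphi$ throughout $(t,t')$.
- An outermost quantifier is evaluated at time $0$ and ranges over the system. Any other quantifier, evaluated at time $t$, ranges over the executions that agree on $[0,t]$ with the one bound by the nearest enclosing quantifier. Both must be defined at $t$.

At *horizon* $N$, times are restricted to $[0,N)$ and executions to those bounded by $N$. Horizons are positive integers, or $\infty$ for the general problem.

HyperMITL consists of the prenex formulas without singular intervals. HyperCTL\* allows only the interval $(0,\infty)$, and HyperLTL is its prenex fragment.

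### C. The harness

The *harness* $S^\sharp$ of a system $S$ has three new values, $\mathsf{idle}$, $\mathsf{on}$ and $\mathsf{end}$. Its executions are defined on intervals $[0,e]$ with $e>0$. They show $\mathsf{idle}$ at $0$ and $\mathsf{end}$ at $e$. On $(0,e)$ they do one of two things.

- A *free* execution shows $\mathsf{on}$ on an arbitrary finite union of intervals, and $\mathsf{idle}$ elsewhere.
- An *embedded* execution shows $\rho(t-s)$ at the times $t\in s+J$, and $\mathsf{idle}$ elsewhere. Here $\rho:J\to V$ is in $S$, $s>0$ and $s+\sup J<e$.

A *class* is a sequence of systems $S_n$ whose value sets are computable from $n$. We think of $n$ as the text of a model. The class is *closed* if from $n$ one can compute an index $n'$ and a map on values that carries $S_{n'}$ onto $S_n^\sharp$, where all executions of $S_{n'}$ agree at time $0$.

Timed automata form a closed class. One stores the value in the state, adds states for the new values, resets all clocks at time $s$, and uses an auxiliary clock to force singular intervals at $s$ and $e$. The construction is unaffected by stopwatches, counters, stacks or additional guards.

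Some closure assumption is needed for a converse. A system with one constant execution of duration $\sqrt2$ is easy to verify, yet has no rational description in the sense defined next.

### D. Descriptions and verification problems

The logic MSO(<,+δ) has the atoms $x<y$, $y=x+\delta$ and $x\in X$. Set variables range over finite unions of intervals.

**Theorem 1** ([17]). *Given $q\in\mathbb N$ and an MSO(<,+1) sentence, it is decidable whether the sentence holds over $[0,q)$.*

A *description of $S$ up to $N$* consists of a real $\delta>0$, an integer $q$ with $q\delta>N$, and an MSO(<,+δ) formula $\phi$ with the following property. An execution $\rho$ bounded by $N$ belongs to $S$ if and only if the sets $\rho^{-1}(v)$ satisfy $\phi$ over $[0,q\delta)$. Taking $\delta$ as the unit of time turns $\phi$ into an MSO(<,+1) formula over $[0,q)$. The description is *rational* if $\delta\in\mathbb Q$.

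**Verification problems.** *Bounded-time verification* for a class asks, given $n$, a finite horizon $N$ and a sentence, whether $S_n$ satisfies the sentence at horizon $N$. In *verification of $S$ at horizon $N$*, the sentence is the only input.

## III. Examples

Given $\delta$, call $t \bmod \delta$ the *phase* of $t$. For each increasing bijection $g$ of $[0,\delta)$, the map $l\delta+p\mapsto l\delta+g(p)$ preserves $<$ and $+\delta$. Suppose $S$ has a description with unit $\delta$ up to $N$, and consider an execution in $S$ of duration less than $N$. A switching or end point can then be moved slightly without leaving $S$, provided its phase is nonzero and is shared by no other such point. This test makes our theorems easy to apply.

**Delay lines.** A device that repeats its input after a fixed delay $d$ has descriptions with $\delta=d$, although it stores unboundedly many time stamps. For rational $d$, HCMTL\* verification of its harness is decidable at each finite horizon. For irrational $d$ this remains true of HyperLTL, but fails for HyperMITL.

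**Preemption and back-off.** A job of length $1$ that is suspended during $[a,b)$ ends at $1+b-a$. A device that waits an arbitrary time $t$ and then twice as long switches at $t$ and $3t$. For generic $a,b,t$, both fail the test. In each case HyperLTL verification of the harness is undecidable at some finite horizon.

**Bucketing.** A server may hide its running time by answering only after delays in a set $B\subseteq(0,\infty)$. Rational descriptions exist up to every horizon exactly when $B$ is locally a finite union of intervals with rational endpoints. Every other choice makes HyperMITL verification of the harness undecidable at some finite horizon. This includes $\{2^{-n}:n\in\mathbb N\}$, the positive rationals, and non-measurable sets.

## IV. Verifying HCMTL\*

**Theorem 2.** *For a closed class $(S_n)$, the following are equivalent.*

- *(a) Bounded-time verification of HCMTL\* is decidable.*
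- *(b) Bounded-time verification of HyperMITL is decidable.*
- *(c) From $n$ and $N$ one can compute a rational description of $S_n$ up to $N$.*

**Theorem 3.** *Let $S$ be any system.*

1. *HyperMITL verification of $S^\sharp$ is decidable at every finite horizon if and only if $S$ has a rational description up to every $N$. The same holds for HCMTL\*.*
2. *HyperLTL verification of $S^\sharp$ is decidable at every finite horizon if and only if $S$ has a description up to every $N$.*
3. *HyperLTL verification of $S^\sharp$ is decidable at horizon $\infty$ if and only if $S$ is definable in MSO(<) over $[0,\infty)$.*

The main work concerns a shift-invariant timed language from which weak monadic logic cannot define large two-dimensional arrays. We proceed as follows.

1. Sets of times that are definable from the language have boundedly many boundary points (IV-C).
2. Hence, for a fixed number of events, the language is given by difference constraints (IV-D).
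3. One time unit serves for all numbers of events, and the remaining discrete language is regular (IV-E).
4. Hyperproperties of the harness simulate the monadic logic (IV-F).

### A. Timed languages and arrays

A *timed word* over a finite alphabet $\Sigma$ is a map from a finite set of reals, its *events*, to $\Sigma$. The *diameter* of a word or tuple is the largest distance between two of its points. A set of timed words is *invariant* if it is closed under shifts by arbitrary reals. We fix an invariant language $L$.

Until Section IV-F, a *formula* is a monadic formula with the atoms $x<y$, $x\in X$ and $L((X_\sigma)_{\sigma\in\Sigma})$. The last atom says that the $X_\sigma$ are disjoint and that the word labelling $X_\sigma$ by $\sigma$ is in $L$. Formulas are interpreted in open intervals, and set variables range over *finite* sets. By invariance, shifts are isomorphisms between these structures.

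Consider two formulas $\mathrm{row}(x,y,\bar P)$ and $\mathrm{col}(x,y,\bar P)$. An *$m$-array* in an interval consists of finite sets $\bar P$ and points $c_{ij}$, for $1\le i,j\le m$, such that
$$\mathrm{row}(c_{ij},c_{i'j'},\bar P)\iff i=i',\qquad \mathrm{col}(c_{ij},c_{i'j'},\bar P)\iff j=j'.$$
We say that $L$ *has arrays below* $H\le\infty$ if one pair of formulas admits, for every $m$, an $m$-array in an interval of length less than $H$. We call $L$ *wild* if it has arrays below some finite $H$, and *tame* otherwise.

If each row lies entirely before the next, a row formula is always available. Put a separator between consecutive rows, and say that no separator lies between $x$ and $y$.

**Lemma 4.** *Suppose $L$ has arrays below $H$. From a first-order sentence $\psi$ about one binary relation, one can compute a sentence $\psi^*$ such that:*

1. *if $\psi$ has a finite model, then $\psi^*$ holds in $(0,e)$ for some $e<H$;*
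2. *if $\psi^*$ holds in some interval, under any interpretation of the atom $L$, then $\psi$ has a finite model.*

*Proof.* Let $\psi^*$ say that there are finite sets $\bar P$, $E$ and $W\ne\emptyset$ such that $\psi$ holds on $W$ for the relation
$$\exists z\in E\ \big(\mathrm{row}(x,z,\bar P)\wedge\mathrm{col}(z,y,\bar P)\big).$$
The second claim is immediate. A relation $R$ on $\{1,\dots,m\}$ is obtained from an $m$-array by taking $W=\{c_{ii}:i\le m\}$ and $E=\{c_{ij}:(i,j)\in R\}$. This gives the first claim. ∎

By Trakhtenbrot's theorem, it is undecidable whether such a sentence $\psi$ has a finite model [5].

### B. Local relations

A formula may behave differently near the ends of its interval. We therefore call $R\subseteq\mathbb R^n$ *local* if there are a formula $\theta(\bar x)$ and a margin $\mu\ge0$ such that
$$\bar x\in R\iff I\models\theta(\bar x)$$
for every $\bar x$ and every open interval $I\supseteq[\min\bar x-\mu,\max\bar x+\mu]$. Local relations are invariant under shifting all coordinates together. Put
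$$D=\{d\in\mathbb R:\text{the relation } y=x+d\text{ is local}\}.$$

**Lemma 5.** *$D$ is a countable subgroup of $\mathbb R$. Local relations are closed under Boolean operations, under adding and renaming variables, under substitution of $x+d$ for a variable when $d\in D$, and under the quantifier "for all $y$ sufficiently close to $x$".*

*Moreover, let $0\le d\in D$. A condition on $\bar x$ is local if it is built from $<$, $\in$, $L$ and local relations by quantifying over points and finite sets in $[\min\bar x-d,\max\bar x+d]$.*

*Proof.* Let $\theta$ define $y=x+d$ with margin $\mu$, where $d>0$. In any open interval containing $[x-d-\mu,x+d+\mu]$, the point $x+d$ is the least $y>x$ with $\theta(x,y)$. Likewise $x-d$ is the greatest $y<x$ with $\theta(y,x)$. So formulas can name these points, even if $\theta$ errs near the ends of the interval.

Each listed construction now depends only on the truth of subformulas within a bounded distance of $\bar x$. It suffices to enlarge the margin. Substitution and exchange of variables show that $D$ is a group. It is countable because a formula defines at most one local relation. ∎

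For a word $w$ with events in $[0,q\delta)$, list the phases $p\in[0,\delta)$ of its events in increasing order. For each one write the column $(w(p+l\delta))_{0\le l<q}$, with a blank where there is no event. The resulting finite word is the *stacking* of $w$, a construction from [17]. Every sequence of non-blank columns can be realized at any increasing sequence of phases.

The next three subsections prove the following structure theorem.

**Theorem 6.** *Let $L$ be invariant and tame.*

1. *If $D=\{0\}$, there is a regular language $K$ such that a timed word is in $L$ if and only if its sequence of letters is in $K$.*
2. *If $0<N\in D$, there are an integer $q\geq1$ and a regular language $K$ such that, with $\delta=N/q$, a word with events in $[0,N)$ is in $L$ if and only if its stacking is in $K$.*

Regular languages are definable in monadic logic over finite words [8]. Apply this to the finite set of phases in use. In case 2, it shows that $L$ is definable in MSO(<,+δ) over $[0,N)$. In case 1, $L$ is definable from order alone.

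### C. Boundary points

A definable set could be dense and have many approximate periods. We first show that its small shifts can nevertheless be told apart near several boundary points at once.

**Lemma 7.** *Let $s_1,\dots,s_r$ be boundary points of a set $A\subseteq\mathbb R$. Let $\eta>0$ and $J_i=(s_i-\eta,s_i+\eta)$. For every $M$ there are $t_1,\dots,t_M\in(-\eta/4,\eta/4)$ such that, for each $i$, the $M$ sets $(A+t_j)\cap J_i$ are distinct.*

*Proof.* Let $J_i'=(s_i-\eta/2,s_i+\eta/2)$. Call $p$ an *$i$-period* if $|p|<\eta/2$ and $x\in A\iff x+p\in A$ whenever $x,x+p\in J_i'$. The negative of an $i$-period is an $i$-period. Let $G_i$ be the group generated by the $i$-periods.

*Each $G_i$ is a proper subgroup of $\mathbb R$.* Suppose $x,y\in J_i'$ and $y-x$ is a sum of $i$-periods. Walk from $x$ to $y$, using the summands in the following order. While both signs remain, take a positive step if the current point is at most $s_i$, and a negative step otherwise. Once only one sign remains, the walk moves monotonically to $y$. It never leaves $J_i'$, so $x\in A\iff y\in A$. Since $J_i'$ meets both $A$ and its complement, $G_i\ne\mathbb R$.

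*Some real lies outside every $G_i$.* We use induction on $r$, the case $r=1$ being done. Take $u$ outside $G_1,\dots,G_{r-1}$. Then $u'=u/r!$ is also outside these groups. If $u'\notin G_r$, we are done. Otherwise choose $v\notin G_r$ and consider the $r$ numbers $v+ju'$ with $0\le j<r$. None is in $G_r$. No $G_i$ with $i<r$ contains two of them, since $u$ is an integer multiple of their difference. So one of them is outside all the groups.

Let $u$ be outside every $G_i$. Put $t_j=ju/Q$, where $Q$ is a multiple of $M!$ so large that all $|t_j|<\eta/4$. Suppose $(A+t_j)\cap J_i=(A+t_k)\cap J_i$ with $j\ne k$. For $x\in J_i'$ we have $x+t_j\in J_i$, and hence $x\in A\iff x+t_j-t_k\in A$. So $t_j-t_k$ is an $i$-period. But $u$ is an integer multiple of $t_j-t_k$, a contradiction. ∎

For $R\subseteq\mathbb R^{n+1}$, write $R_{\bar a}=\{y:(\bar a,y)\in R\}$. Many boundary points of $R_{\bar a}$ give an array. The boundary points supply the rows, and the shifts supply the columns.

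**Lemma 8.** *Let $L$ be tame, let $R\subseteq\mathbb R^{n+1}$ be local with $n\geq1$, and let $B$ be a bounded open interval. There is $k$ such that, for all $\bar a\in B^n$, the set $R_{\bar a}$ has at most $k$ boundary points in $B$. The same $k$ works for all shifts of $B$.*

*Proof.* The last statement follows from invariance. Suppose there is no bound. Fix a bounded open interval containing $B$ with enough margin that a formula for $R$ is correct on $B^{n+1}$. We build an $m$-array in it for each $m$.

Let $\kappa$ be the number of Boolean functions on the order types of $(n+2)$-tuples, and let $r=m\kappa$. Choose $\bar a$ such that $A=R_{\bar a}$ has boundary points $s_1<\dots<s_r$ in $B$. Choose $\eta$ so that the intervals $J_i$ are disjoint subsets of $B$ and all $a_l\pm\eta$ lie in $B$. Apply Lemma 7 with $M$ large.

By invariance, $A+t_j=R_{\bar a+t_j}$. For $j<j'$ choose a point $c_i(j,j')\in J_i$ that lies in exactly one of $R_{\bar a+t_j}$ and $R_{\bar a+t_{j'}}$. Let $T_i(j_1,\dots,j_n,j,j')$ be the truth value of
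$$R\big(a_1+t_{j_1},\dots,a_n+t_{j_n},\,c_i(j,j')\big).$$

By Ramsey's theorem, if $M$ is large enough, there are $2m$ indices on which every $T_i$ depends only on the order type of its arguments. Renumber these indices $1,\dots,2m$ in increasing order. By the choice of $r$, some $m$ of the functions $T_i$ now coincide. Keep these and renumber them $1,\dots,m$, again in order.

Put $c_{ij}=c_i(2j-1,2j)$ and $P_l=\{a_l+t_j:j\le2m\}$. Each row lies before the next. Define
$$\mathrm{col}(x,y):\quad\forall\bar z\in P_1\times\dots\times P_n\ \big(R(\bar z,x)\leftrightarrow R(\bar z,y)\big).$$
This holds of $c_{ij}$ and $c_{i'j}$, because $T_i=T_{i'}$.

Now let $j<j'$. The point $c_{ij}$ distinguishes the tuples $\bar a+t_{2j-1}$ and $\bar a+t_{2j}$. The point $c_{i'j'}$ does not, because
$$(2j-1,\dots,2j-1,\,2j'-1,2j')\quad\text{and}\quad(2j,\dots,2j,\,2j'-1,2j')$$
have the same order type. So $\mathrm{col}$ fails between different columns. Hence $L$ is wild, a contradiction. ∎

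**Corollary 9.** *Let $L$ be tame.*

1. *If $E\subseteq\mathbb R$ is countable and the relation $y-x\in E$ is local, then $E$ meets each bounded interval in a finite set.*
2. *Every finitely generated subgroup of $D$ is cyclic.*

*Proof.* Every point of a countable set is a boundary point of it. So the first claim follows from Lemma 8.

Let $E$ be generated by positive elements $d_1\le\dots\le d_r$ of $D$. If $y-x\in E$, there is a walk from $x$ to $y$ with steps $\pm d_i$. Order the steps so that, while both signs remain, the walk goes up from points at most $y$ and down from points above $y$. It then stays in $[\min(x,y)-d_r,\max(x,y)+d_r]$.

The existence of such a walk is expressible. It says that there is a finite set $W\ni x$ in this interval such that every subset of $W$ which contains $x$ and is closed under steps within $W$ contains $y$. So $y-x\in E$ is local. By the first claim $E$ is discrete, and hence cyclic. ∎

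### D. A fixed number of events

A *$D$-constraint* has the form $x_i-x_j<d$ or $x_i-x_j=d$, with $i\ne j$ and $d\in D$. To reduce local relations to such constraints, we follow their boundary points as the other coordinates move. A boundary point that depends on two independent coordinates yields an array.

**Lemma 10.** *Let $L$ be tame, $R\subseteq\mathbb R^n$ local, and $N>0$. On tuples of diameter less than $N$, the relation $R$ agrees with a Boolean combination of $D$-constraints.*

*Proof.* If $D\ne\{0\}$, enlarge $N$ so that $N\in D$. We consider only tuples of diameter less than $N$, and call a relation *simple* if the conclusion holds for it. We use induction on $n$. A local unary relation is empty or all of $\mathbb R$.

Let $n=2$. By Lemma 8, $R_0$ has finitely many boundary points in each bounded interval. The relation "$y$ is the $l$-th boundary point of $R_x$ to the right of $x$" is local by Lemma 5, and likewise to the left. So all boundary points of $R_0$ are in $D$, and $R$ is simple.

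Let $n\ge3$. Split $R$ according to the order type of its coordinates. If two coordinates are equal, identify them and use induction. We may therefore assume that $R$ implies
$$x_1<y<x_2<\dots<x_{n-1}.$$
Write $\bar x=(x_1,\dots,x_{n-1})$. By Lemma 8, $R_{\bar x}$ has a bounded number of boundary points $f_1(\bar x)<f_2(\bar x)<\cdots$ in $(x_1,x_2)$. Membership is constant on the gaps they leave.

The number of these points, and which points and gaps belong to $R_{\bar x}$, are local conditions on $\bar x$. They are simple by induction. So it suffices to cover the domain of each $f=f_l$ by finitely many simple sets, on each of which $f(\bar x)=x_i+d$ for some $i$ and some $d\in D$.

The graph of $f$ is local. Let $C_i$ be the set of tuples at which $f$ is defined and keeps its value under all sufficiently small changes of $x_i$ alone. The sets $C_i$ and the domain of $f$ are local of arity $n-1$, hence simple.

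Partition the increasing tuples into *cells* according to the signs of the finitely many expressions $x_i-x_j-d$ in the constraints for these sets. Cells are simple, convex and invariant. Each cell is contained in or disjoint from each of these sets. Let $Z$ be a cell in the domain of $f$.

*Case 1: one of the signs is zero.* Then an equation $x_i=x_j+d$ holds on $Z$. Substituting it into the graph of $f$ gives a local relation of arity $n-1$, which is simple. So for $\bar x\in Z$, the point $f(\bar x)$ is the only $y\in(x_1,x_2)$ that satisfies a fixed Boolean combination of $D$-constraints.

An isolated solution must meet one of the constraints on $y$ with equality. Hence $f(\bar x)$ is one of finitely many terms $x_h+d'$ with $d'\in D$. Substituting each term for $y$ gives the required simple sets.

*Case 2: no sign is zero.* Then $Z$ is open. Call $i$ *active* if $Z\cap C_i=\emptyset$. If $i$ is not active, then $f$ is constant on each segment of $Z$ in direction $i$.

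Suppose $i$ is active, and fix a bounded open box in $Z$. Fix the other coordinates and a value $y$, and consider the set of $x_i$ with $f(\bar x)=y$. Its points in the box are boundary points of it, because $Z$ misses $C_i$. By Lemma 8, applied to the graph of $f$, their number has a uniform bound $k$.

Suppose two coordinates are active. Fixing the others gives a function $g:J\times J'\to\mathbb R$ on a rectangle. For a suitable $k$, it takes each value at most $k$ times on each horizontal or vertical line.

Given $m$, choose $u_1,\dots,u_m$ and $v_1,\dots,v_m$ independently and uniformly from $M$-element subsets of $J$ and $J'$ respectively. For $(i,j)\ne(i',j')$, the probability that $g(u_i,v_j)=g(u_{i'},v_{j'})$ is at most $k/M$. To see this, condition on all variables except one that occurs on only one side. For $M>km^4$, some choice therefore makes all the points $c_{ij}=g(u_i,v_j)$ distinct.

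Take as parameters the fixed coordinates and the sets $P=\{u_i\}$ and $P'=\{v_j\}$. Let $\mathrm{row}(c,c')$ say that $c=g(u,v)$ and $c'=g(u,v')$ for some $u\in P$ and $v,v'\in P'$. Define $\mathrm{col}$ symmetrically. This is an $m$-array in an interval that does not depend on $m$, contrary to tameness.

So at most one coordinate is active. Since $f(\bar x+t)=f(\bar x)+t$, exactly one is active, say $i$. On each box in $Z$, the function $f$ depends only on $x_i$. The same identity shows that $f(\bar x)-x_i$ is locally constant. As $Z$ is connected, $f(\bar x)=x_i+d$ on $Z$ for some real $d$. Since $x_1<f(\bar x)<x_2$, we have $d\ne0$.

It remains to show that $d\in D$. If $D=\{0\}$, then $Z$ contains all increasing tuples of diameter less than $N$. These include tuples of diameter less than $|d|$, which is impossible. So $N\in D$, and $Z$ is local. Now $y=x+d$ holds if and only if some $\bar x\in Z$ within $[x-N,x+N]$ has $x_i=x$ and $f(\bar x)=y$. By Lemma 5, $d\in D$. ∎

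### E. Unboundedly many events

Lemma 10 allows longer words to use finer and finer constants. To exclude this, we need a single formula that detects the constants used by words of every length. We obtain it from the fact that weak monadic logic can say that an equivalence relation has finitely many classes.

**Lemma 11.** *Let $L$ be tame and $0<N\in D$. There is an integer $q\ge1$ with $\delta=N/q\in D$ and the following property. For words of diameter less than $N$, membership in $L$ depends only on the sequence of letters and on the signs of the numbers $t_i-t_j-l\delta$, where the $t_i$ are the events and $l\in\mathbb Z$.*

*Proof.* Let $w$ have events $t_1<\dots<t_n$ and diameter less than $N$. For its fixed sequence of letters, membership in $L$ is a local relation on the times. Apply Lemma 10 to it. Near $\bar t$, each constraint either has a constant truth value or compares the displacements of two events.

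So for small $h\in\mathbb R^n$, membership of the word with times $\bar t+h$ is given by a function $\Phi_w(h)$. This function is a Boolean combination of comparisons between coordinates $h_i,h_j$ with $t_i-t_j\in D$. We regard it as defined on all of $\mathbb R^n$. It depends only on the order type of $h$, and is therefore determined by $w$.

Call $T\subseteq\{1,\dots,n\}$ *movable* if $\Phi_w(h+\tau\mathbf 1_T)=\Phi_w(h)$ for all $h$ and all real $\tau$. Here $\mathbf 1_T$ is the indicator vector of $T$. Call $i$ and $j$ *linked* if no movable set contains exactly one of them. The set $\{j:t_j-t_i\in D\}$ is movable. So the difference of two linked events is in $D$.

*Step 1: a test for movability.* A *box* is a family of disjoint bounded open intervals $J_i\ni t_i$. A *choice for $T$* selects a time in $J_i$ for each $i\in T$. Two choices for $T$ are *equivalent* if, for every choice for the complement of $T$, the two resulting words are both in $L$ or both outside it. We claim that

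> $T$ is movable if and only if some box has finitely many equivalence classes of choices for $T$.

Suppose $T$ is movable. Taking $\tau$ large shows that $\Phi_w(h)$ depends only on the order types of $h$ on $T$ and on its complement. In a small box, choices whose displacements have the same order type are therefore equivalent.

Conversely, suppose a box has $k$ classes. Every smaller box has at most $k$. Write $h=(a,z)$, where $a$ is the part indexed by $T$. There are at most $k$ distinct functions $\Phi_w(a,\cdot)$. Indeed, any $k+1$ vectors $a$, together with arguments that distinguish their functions, could be scaled into a small box.

We have $\Phi_w(a+\tau,z)=\Phi_w(a,z-\tau)$. So translation of the argument defines an action of the group $\mathbb R$ on this finite set of functions. Every $\tau$ is $k!$ times another real, so the action is trivial. Thus $T$ is movable.

*Step 2: finitely many distances occur.* Let $E$ be the set of differences between linked events, over all words of diameter less than $N$. Then $E\subseteq D\cap(-N,N)$. We claim that the relation $y-x\in E$ is local.

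By invariance, it says that some word of diameter less than $N$ has linked events at $x$ and $y$. The word, and small boxes around it, lie in $(x-N,x+N)$. The objects of Step 1 are represented as follows.

- A set $T$ is a subset of the events.
- A box is given by the finite sets of its left and right endpoints.
- A choice for $T$ is a finite set with one point in the interval of each event of $T$, and no other points. Each point inherits the letter of that event.

Equivalence of choices is then expressible with the atom $L$. There are finitely many classes if and only if there is a finite set $Y$ such that every choice is equivalent to a choice contained in $Y$. None of these formulas depends on $n$. The claim follows from Lemma 5.

By Corollary 9, $E$ is finite, and $E\cup\{N\}$ generates a group $\delta\mathbb Z\subseteq D$ with $\delta=N/q$.

*Step 3: membership is constant when the signs are fixed.* Let $T_1,\dots,T_p$ be the movable sets of $w$, and put $v=\sum_l2^l\mathbf 1_{T_l}$. Then $v_i=v_j$ if and only if $i$ and $j$ are linked. Suppose $h_i=h_j$ for all linked $i,j$. For large $\tau$, the vectors $h+\tau v$ and $\tau v$ have the same order type. Hence
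$$\Phi_w(h)=\Phi_w(h+\tau v)=\Phi_w(\tau v)=\Phi_w(0).$$

Fix the letters and the signs in the statement. The corresponding set $Z$ of time tuples is convex. Since $N=q\delta$, all its tuples have diameter less than $N$.

Let $w$ have times $\bar t\in Z$, and let $\bar t+h\in Z$ with $h$ small. Linked events of $w$ differ by a multiple of $\delta$, and that difference is fixed throughout $Z$. So $h_i=h_j$ for linked $i,j$, and $\Phi_w(h)=\Phi_w(0)$. Membership is locally constant on $Z$, and hence constant. ∎

The last step adapts the Myhill–Nerode argument of Zetzsche, Kuske and Lohrey [19].

*Proof of Theorem 6.* In case 2, take $q$ and $\delta$ from Lemma 11. Words with equal stackings have the same letters and the same signs. So membership on $[0,N)$ is given by some language $K$ of stackings.

In case 1, Lemma 10 applied for every $N$ shows that membership depends only on the sequence of letters. We take $q=\delta=1$, so that the stacking is that sequence.

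Suppose $K$ is not regular. For each $m$, there are words $v_1,\dots,v_m$ such that any two are distinguished with respect to $K$ by some suffix. Choose *marks*
$$0<c_{11}<\dots<c_{1m}<c_{21}<\dots<c_{mm}<z<z'<\delta.$$
Choose a timed word $W$ in $[0,q\delta)$ whose columns spell $v_j$ at the phases strictly between $c_{ij}$ and the next mark, for all $i,j$. For a mark $c$, let $W_c$ be the restriction of $W$ to the phases strictly between $c$ and the next mark.

Let $\mathrm{col}(c,c')$ say that
$$W_c\cup W'\in L\iff W_{c'}\cup W'\in L$$
for every word $W'$ in $[0,q\delta)$ with all phases in $(z,z')$. This is one formula, with $W$ and the marks as parameters. Indeed, either $q=1$, or $\delta\in D$ and the points $p+l\delta$ can be named in a fixed interval around $[0,q\delta]$.

The stacking of $W_{c_{ij}}\cup W'$ is $v_j$ followed by the stacking of $W'$, which is arbitrary. So $\mathrm{col}(c_{ij},c_{i'j'})$ holds exactly when $j=j'$. Each row lies before the next. Hence $L$ is wild, a contradiction. ∎

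### F. From monadic logic to hyperproperties

Let MSO[$S$] be monadic logic over intervals $(0,e)$, with set variables ranging over finite unions of intervals. Its atoms are $x<y$, $x\in X$, the *metric* atoms $y=x+c$ for positive rationals $c$, and $\mathrm{Run}((X_v)_{v\in V})$. The last atom says that there are $\rho:J\to V$ in $S$ and $s>0$ with $s+\sup J<e$ and $X_v=s+\rho^{-1}(v)$ for all $v$.

Free executions of the harness represent sets. Embedded executions witness the atom Run.

**Lemma 12.** *From $V$ and an MSO[$S$] sentence $\chi$ one can compute a HyperMITL sentence $\hat\chi$ with the following property. For every horizon $N\le\infty$, $S^\sharp$ satisfies $\hat\chi$ at horizon $N$ if and only if $\chi$ holds in $(0,e)$ for some $0<e<N$. If $\chi$ has no metric atoms, then $\hat\chi$ is in HyperLTL.*

*Proof.* The sentence begins with $\exists\pi_0$. Let $e$ be the time at which $\pi_0$ ends. Define
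$$\begin{aligned}
\mathrm{same}(\pi)&=F(\mathsf{end}_{\pi_0}\wedge\mathsf{end}_\pi),\\
\mathrm{diff}(\pi)&=F\big((\mathsf{end}_{\pi_0}\wedge\neg\mathsf{end}_\pi)\vee(\neg\mathsf{end}_{\pi_0}\wedge\mathsf{end}_\pi)\big),\\
\Box\theta&=\theta\,U\,\mathsf{end}_{\pi_0},\qquad\Diamond\theta=F(\theta\wedge\neg\mathsf{end}_{\pi_0}).
\end{aligned}$$
The first formula holds exactly when $\pi$ ends at $e$, and the second exactly when it does not. We write all further quantifiers as $\exists\pi(\mathrm{same}(\pi)\wedge\cdots)$ or $\forall\pi(\mathrm{diff}(\pi)\vee\cdots)$.

At a time $t<e$, the operators $\Box$ and $\Diamond$ quantify over $(t,e)$. All executions under consideration are defined there. So negations can be pushed to the atoms in the classical way.

An execution ending at $e$ represents the set of times at which it shows $\mathsf{on}$. Every finite union of intervals in $(0,e)$ is represented. We use the monadic variables as names for executions. First-order variables are restricted to singletons by $\Diamond\mathsf{on}_x\wedge\neg\Diamond(\mathsf{on}_x\wedge\Diamond\mathsf{on}_x)$. The atoms are translated as follows:
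$$\begin{aligned}
x<y&:\quad\Diamond(\mathsf{on}_x\wedge\Diamond\mathsf{on}_y),\\
x\in X&:\quad\Diamond(\mathsf{on}_x\wedge\mathsf{on}_X),\\
y=x+c&:\quad\Diamond(\mathsf{on}_x\wedge F_{(0,c]}\mathsf{on}_y\wedge F_{[c,\infty)}\mathsf{on}_y),\\
\mathrm{Run}(\bar X)&:\quad\exists\pi\Big(\mathrm{same}(\pi)\wedge\Diamond\bigvee_{v\in V}v_\pi\wedge\Box\bigwedge_{v\in V}(v_\pi\leftrightarrow\mathsf{on}_{X_v})\Big).
\end{aligned}$$
A negated metric atom becomes $\neg(x<y)\vee\Diamond(\mathsf{on}_x\wedge(F_{(0,c)}\mathsf{on}_y\vee F_{(c,\infty)}\mathsf{on}_y))$.

Every quantifier is evaluated at time $0$, where all executions agree. So all quantifiers range over the same nonempty set and can be moved to the front. ∎

The opposite direction follows the method of [11].

**Lemma 13.** *Given a rational description of $S$ up to $N$, one can decide HCMTL\* sentences for $S$ and $S^\sharp$ at horizon $N$. If $S$ has any description up to $N$, then HyperLTL verification of $S^\sharp$ at horizon $N$ is decidable.*

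*Proof.* Let the description be $(\delta,q,\phi)$. Work over $[0,2q\delta)$ with the point $N$ as a parameter, and represent an execution by the sets $\rho^{-1}(v)$. Membership in $S$ is expressed by relativizing $\phi$ to $[0,q\delta)$. For an embedded execution starting at $s<N$, relativize it to $[s,s+q\delta)$. The other conditions in the definition of $S^\sharp$ are first-order.

Temporal operators become first-order quantifiers below $N$. A path quantifier becomes a block of set quantifiers, restricted by membership, by the bound $N$, and by agreement with the enclosing execution up to the current time.

If $\delta$ is rational, rescale so that $\delta$, $N$ and all constants of the sentence are integers. Then apply Theorem 1.

For HyperLTL and arbitrary $\delta$, the only constant besides $\delta$ is the parameter $N$. By the automorphisms of Section III, truth depends only on $\lfloor N/\delta\rfloor$ and on whether $N/\delta$ is an integer. This finite information can be built into the algorithm. The set of points with the same information is definable, so we quantify over it and apply Theorem 1 with unit $\delta$. ∎

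*Proof of Theorem 3.* The "if" directions of parts 1 and 2 follow from Lemma 13. For part 3, the same translation gives an MSO(<) sentence over $[0,\infty)$. This order is isomorphic to $[0,1)$, so Theorem 1 applies.

For the converses, we encode executions as timed words. Shift an execution by any real, and extend it to a function $f$ on $\mathbb R$ using a new value $\bot$. Its *code* has an event at each $t$ where $f$ is not locally constant. The letter records $f(t)$ and the value just after $t$. The function and its code are first-order definable from each other.

Let $L_S$ be the set of codes of all shifts of executions in $S$. Let $L_S^+$ consist of $L_S$ and all words with exactly two events, at distance $1$, both labelled by a fresh letter. Both languages are invariant.

Formulas over $L_S^+$ translate into MSO[$S$]. Finite sets are the finite unions of intervals with empty interior. A word in $(0,e)$ is in $L_S$ if and only if it is the code of a tuple satisfying Run. The additional words need the atom $y=x+1$. Formulas over $L_S$ translate without metric atoms.

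Suppose $L_S^+$ has arrays below $H$, and let $N\ge H$ be a horizon. By Lemmas 4 and 12, $\psi$ has a finite model if and only if $S^\sharp$ satisfies the translation of $\psi^*$ at horizon $N$. So HyperMITL verification is undecidable at this horizon. If $L_S$ has arrays below $H$, the same holds for HyperLTL.

*Part 1.* Decidability at all finite horizons makes $L_S^+$ tame. For this language, $1\in D$. Apply Theorem 6(2) with $N+1$ in place of $N$. It gives a rational $\delta=(N+1)/q$ and an MSO(<,+δ) definition of $L_S^+$ over $[0,N+1)$. The code of an execution bounded by $N$ has its events in $[0,N]$. So we obtain a rational description of $S$ up to $N$.

*Part 2.* Now $L_S$ is tame. If $D=\{0\}$, use Theorem 6(1). Otherwise apply Theorem 6(2) to an element of $D$ larger than $N$.

*Part 3.* Now $L_S$ has no arrays below $\infty$, and in particular is tame. Suppose $0<d\in D$, and put
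$$c_{ij}=id+\frac{jd}{m+1}.$$
Each row lies before the next. Two of these points are in the same column exactly when steps $\pm d$ connect them within the set of all $c_{ij}$. One formula expresses this in any interval with enough margin. So $L_S$ has arrays below $\infty$, a contradiction. Hence $D=\{0\}$, and Theorem 6(1) shows that $S$ is definable in MSO(<). ∎

*Proof of Theorem 2.* Lemma 13 shows that (c) implies (a), and (a) clearly implies (b).

Assume (b). When all executions of a system agree at time $0$, the quantifiers of a prenex sentence range over all its executions within the horizon. So closure reduces HyperMITL verification of $S_n^\sharp$ to that of $S_{n'}$, uniformly in $n$ and the horizon. By Theorem 3, $S_n$ has a rational description up to every $N$.

To find one, enumerate the candidates $(\delta,q,\phi)$ with $\delta$ rational and $q\delta>N$. For each candidate, form the MSO[$S_n$] sentence $\chi$ saying that there are $s$ and $\bar X$ such that:

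- the point $s+q\delta$ exists;
- $\bar X$ represents an execution bounded by $N$, shifted by $s$;
- $\mathrm{Run}(\bar X)$ disagrees with $\phi(\bar X)$ relativized to $[s,s+q\delta)$.

At any integer horizon greater than $q\delta$, the system $S_n^\sharp$ satisfies $\hat\chi$ exactly when the candidate is incorrect. So each candidate can be tested, and the search terminates. ∎

## V. Guards and drifting clocks

### A. Additional guards

For any set $\mathcal G\subseteq\mathbb R_{\ge0}^k$, a *$\mathcal G$-automaton* is a timed automaton whose edges may also require that the values of $k$ chosen clocks form a tuple in $\mathcal G$.

**Corollary 14.** *HCMTL\* verification of $\mathcal G$-automata is decidable at every fixed finite horizon if and only if, on each cube $[0,N)^k$, the set $\mathcal G$ agrees with a Boolean combination of constraints $x_i\sim c$ and $x_i-x_j\sim c$, where $c\in\mathbb Q$ and ${\sim}\in\{<,=\}$.*

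*Proof.* Suppose $\mathcal G$ has this form, and fix $N$. The last reset time of each clock is definable from the execution. At horizon $N$, every guard compares differences of reset times and the current time with rationals. As in [11], this yields a rational description up to $N$ that is computable from the automaton. Lemma 13 applies.

Conversely, let $S$ be the following system. An execution on $[0,T]$ resets each of $k$ clocks exactly once, at times $r_1,\dots,r_k$ with $(T-r_1,\dots,T-r_k)\in\mathcal G$. Its value at each time is the set of clocks reset then.

Up to labelling, a $\mathcal G$-automaton with one initial state generates $S^\sharp$. It uses an auxiliary clock to force singular intervals, and tests $\mathcal G$ on returning to $\mathsf{idle}$. By the proof of Theorem 3, $L_S^+$ is tame. Since $1\in D$, Corollary 9 gives $D\subseteq\mathbb Q$.

The relation $(T-r_1,\dots,T-r_k)\in\mathcal G$ on $(\bar r,T)$ is local. It holds when all $r_i\le T$ and the corresponding execution, started at $\min\bar r$, has its code in $L_S$. Lemma 10 finishes the proof. ∎

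### B. Linear versus branching hyperproperties

In Theorem 2, the linear and branching logics are decidable for the same classes. This depends on the values determining the configuration. It fails once a continuous choice is hidden.

Fix a rational $\lambda>1$. Let $S$ consist of the executions that show $\mathsf{run}$ on $[0,T)$ and $\mathsf{ring}$ at their last instant $T\in[1/\lambda,1]$. The *drifting timer* $\mathcal T_\lambda$ is $S^\sharp$ with a hidden variable $z$. In an embedded execution, $z$ rises from $0$ at time $s$ to $1$ at time $s+T$. It may do so along any continuous piecewise linear function with slopes in $[1,\lambda]$. Formulas cannot mention $z$, but executions that agree up to a time must also agree on $z$.

**Theorem 15.** *For every rational $\lambda>1$, HyperMITL verification of $\mathcal T_\lambda$ is decidable at every finite horizon. HyperCTL\* verification of $\mathcal T_\lambda$ is undecidable at some finite horizon.*

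*Proof.* Prenex sentences cannot distinguish $\mathcal T_\lambda$ from $S^\sharp$, and $S$ has rational descriptions. This proves the first claim.

For the second, use the notation of Lemma 12. Put $\beta(c)=\exists\pi'(\mathrm{same}(\pi')\wedge\Diamond(\mathsf{ring}_{\pi'}\wedge\mathsf{on}_c))$. For points $1<b<c<c'<e$, consider
$$\exists\pi\Big(\mathrm{same}(\pi)\wedge\Diamond\big(\mathsf{on}_b\wedge\mathsf{run}_\pi\wedge\beta(c)\wedge\beta(c')\big)\Big).$$
It says that one configuration at time $b$ has a continuation ringing at $c$ and another ringing at $c'$. Its negation is obtained by duality, since same and diff are also complementary for executions that branch from $\pi$ before $e$.

Write $z(b)=1-r$. Since $b>1$, any $r\in(0,1]$ can be reached. A ring at $c$ is possible exactly when $r/\lambda\le c-b\le r$. So the formula expresses
$$c'-b\le\min\{1,\lambda(c-b)\}.$$

Let $L$ be the invariant language of three-event words over one letter whose times $b<c<c'$ satisfy this inequality. The boundary of this relation contains an open piece of the plane $c'-b=\lambda(c-b)$. Finitely many planes of the form $x_i-x_j=d$ cannot cover it. By Lemma 10, $L$ is wild.

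Take $\psi^*$ from Lemma 4 and relativize it to $(a,e)$, with $a$ existentially quantified. Translate as in Lemma 12, using the formula above to express the atom $L$ and omitting the final prenexing. If $\psi$ has a finite model, the choice $a=1$ makes the translation true at any horizon exceeding $H+1$, where $L$ has arrays below $H$. The converse is Lemma 4(2), which holds however the atom is interpreted. ∎

## VI. Related Work

The positive side of our theorems is due to earlier work. Ouaknine, Rabinovich and Worrell [17] proved Theorem 1 by stacking. Ho, Zhou and Jones [14] treated bounded-time HyperMITL, and Deka et al. [11] treated HCMTL\*. Representing quantified propositions by quantified executions, as in Lemma 12, is a standard device for hyperlogics [9], [14]. The new results here are the converse implications and Theorem 6.

Earlier undecidability results concern particular extensions of timed automata, such as stopwatches and skewed clocks [13], additive guards [3] and irrational constants [16]. Brihaye et al. [7] study reachability for rectangular hybrid automata over bounded time. These results address reachability, so where they give undecidability they need much simpler specifications than ours. Our theorems use a richer specification language and cover all systems at once.

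The closest result in spirit is untimed. Zetzsche, Kuske and Lohrey [19] showed that any non-regular language generates the arithmetical hierarchy under Boolean operations and rational transductions. Bojańczyk, Kelmendi, Stefański and Zetzsche [4] showed that adding a non-regular ω-language with a neutral letter makes MSO undecidable. We use the idea of [19] in the last step of Theorem 6. It applies only after Lemmas 7–11 have reduced arbitrary real time stamps to a finite alphabet.

Our arrays are a form of the coding configurations of Baldwin and Shelah [2]; see also Braunfeld and Laskowski [6]. The use of translates and divisibility in Lemmas 7 and 8 is inspired by work of Goodrick [12] and Simon [18] on dp-minimal ordered groups. There addition is definable, whereas here it only acts by automorphisms. Lemma 10 is related to the analysis of o-minimal structures with essentially unary definable functions by Mekler, Rubin and Steinhorn [15]. That literature concerns relations of fixed arity. Lemma 11 supplies the passage to words of unbounded length.

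## VII. Conclusions and future work

For classes closed under the harness, translation into MSO(<,+1) is a complete method for bounded-time verification of HCMTL\*. Any decision procedure can be turned into such a translation. Without a horizon, no harnessed system that depends on durations has decidable HyperLTL verification.

**Alternation.** Our formulas use a number of quantifier alternations that depends on the system. We do not know whether a fixed number suffices for all systems. It would be useful to characterize the closed classes for which sentences with one alternation, such as opacity, are decidable.

**Richer executions.** We have treated finite executions over finitely many values. Infinite executions and real-valued signals remain open. So does the classification of branching hyperproperties for systems with hidden continuous choices, where Theorem 15 shows that the answer is different.
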